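# A Short Convergence Proof for Multi-instance Deep AUC Maximization with Stochastic Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the convergence theorem of Zhu et al. (2023) for MIDAM, their algorithm for multi-instance deep AUC maximization. The existing proof uses separate recursions for the pooling estimators, the dual variable and the gradient momentum, and then balances them against each other. We treat all three as one object: a projected moving average with a biased input, updated at random times. One elementary lemma bounds the error of such an average. Using it three times, followed by the descent inequality, proves the theorem for both smoothed-max and attention-based pooling. The proof keeps the dependence on the batch sizes and bounds the estimation error of each individual bag.

## 1. Introduction

In multi-instance learning, a label belongs to a whole bag of instances, and a prediction is obtained by pooling over the bag. A large bag cannot be processed in one training step, and pooling over a small sample of it gives a biased prediction. The MIDAM algorithm of Zhu et al. (2023) keeps a running estimate for each bag and uses these estimates in a momentum method for the min-max AUC objective. Their main theorem gives an $O(\epsilon^{-4})$ iteration complexity, with a speed-up in the numbers of sampled bags and instances.

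The proof of that theorem uses nine technical lemmas, three of them quoted from other papers. Most of the work goes into three error recursions. Two of these contain the increments $\|s_i^{t+1}-s_i^t\|^2$ of the pooling estimators, which must be cancelled by a negative term in the third.

Our proof needs one recursion and no increment terms. It rests on the fact that a moving average is accurate when its input has small bias. The input of a pooling estimator is unbiased. The input of the dual variable is biased only through the pooling errors. The input of the momentum is biased only through the pooling and dual errors. The three errors can therefore be bounded in this order by the same lemma.

The contributions are as follows.

- We prove the theorem from a boundedness lemma and a tracking lemma, both proved in full. No convergence lemma is imported and no Hessian is computed.
- The same proof covers three points that the original leaves aside: an unbounded dual domain, boundedness of the auxiliary variables under momentum, and a per-bag error bound whose constant does not depend on the number of bags.

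## 2. Related Works

The individual tools used here are known. Our contribution is to reduce the whole analysis to one tracking statement.

**Compositional optimization.** The error recursion for an unbiased moving average is due to Wang et al. (2017). Ghadimi et al. (2020) combined moving averages with gradient momentum on a single timescale. Wang and Yang (2022) handled many inner functions, of which only a few are updated in each step. Their lemma supplies the negative term used by Zhu et al. (2023). Jiang et al. (2026, Lemma 1) give a block recursion without that term, for unbiased and unprojected averages.

**Min-max optimization.** Guo et al. (2021) analyzed momentum methods for non-convex strongly concave problems. We use their descent inequality, which retains the squared norm of the momentum, and their treatment of Adam-style steps. The closest analysis to ours is that of Hu et al. (2022) for multi-block min-max bilevel problems. Like us, they measure block errors before the update and sum them over time, but they prove a separate lemma for each tracked sequence. We know of no proof of the MIDAM theorem itself other than the original.

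**Coupled recursions.** Shen and Chen (2022) and Huang et al. (2024) study general chains of stochastic approximation sequences, and the latter include momentum as one of the sequences. Their schemes have no projection step. Closing a loop of time-averaged bounds is the small-gain method, used for actor-critic algorithms by Olshevsky and Gharesifard (2022). The extrapolated iterates in Lemma 1 and Appendix C are a standard device for heavy-ball methods; see Sebbouh et al. (2020).

## 3. Preliminaries

**Notations.** The positive and negative bags $\mathcal X_i$ are indexed by $\mathcal D_+$ and $\mathcal D_-$, of sizes $D_+$ and $D_-$. We write $\hat{\mathbb E}$ for the average over a finite set, $\sum_\pm$ for the sum over the two classes, and $\Pi$ for Euclidean projection. The variance of a random vector $z$ is $\mathbb E\|z-\mathbb Ez\|^2$. For a horizon $T$, the mean square of a random sequence is
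$$\mathcal M[x^t]=\frac1T\sum_{t=1}^T\mathbb E\|x^t\|^2 .$$

**Pooling.** The prediction for a bag is $h(\mathbf w;\mathcal X)=f_2(f_1(\mathbf w;\mathcal X))$. For any set $\mathcal B$ of instances, $f_1(\mathbf w;\mathcal B)=\hat{\mathbb E}_{\mathbf x\in\mathcal B}f_1(\mathbf w;\mathbf x)$. The two pooling operations are
$$\begin{aligned}
\text{smoothed-max:}\quad& f_1(\mathbf w;\mathbf x)=e^{\phi(\mathbf w;\mathbf x)/\tau}, && f_2(u)=\tau\log u,\\
\text{attention-based:}\quad& f_1(\mathbf w;\mathbf x)=e^{g(\mathbf w;\mathbf x)}\big(\delta(\mathbf w;\mathbf x),\,1\big), && f_2(u)=\sigma(u_1/u_2).
\end{aligned}$$
Here $\phi,g,\delta$ are real-valued instance scores, $\tau>0$, and $\sigma$ is the sigmoid. In both cases $f_2$ is smooth on its domain, the set of $u$ whose last coordinate is positive.

**Deep AUC Maximization (DAM).** Let $W=(\mathbf w,a,b)$ with $a,b\in\mathbb R$. Let $c$ be a margin and $\Omega$ a nonempty closed interval, possibly unbounded. Define
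$$\begin{aligned}
m(\mathbf w)&=c+\hat{\mathbb E}_{i\in\mathcal D_-}h(\mathbf w;\mathcal X_i)-\hat{\mathbb E}_{i\in\mathcal D_+}h(\mathbf w;\mathcal X_i),\\
F(W,\alpha)&=\hat{\mathbb E}_{i\in\mathcal D_+}(h(\mathbf w;\mathcal X_i)-a)^2+\hat{\mathbb E}_{i\in\mathcal D_-}(h(\mathbf w;\mathcal X_i)-b)^2+\alpha\, m(\mathbf w)-\tfrac12\alpha^2 .
\end{aligned}$$
The goal is to minimize $\Phi(W)=\max_{\alpha\in\Omega}F(W,\alpha)$. The maximizer is $\alpha^*(W)=\Pi_\Omega\, m(\mathbf w)$.

The function $m\mapsto\max_{\alpha\in\Omega}(\alpha m-\alpha^2/2)$ equals $m^2/2$ on $\Omega$ and continues along the tangent lines outside $\Omega$. Its derivative is thus $\Pi_\Omega m$, and the chain rule gives $\nabla\Phi(W)=\nabla_WF(W,\alpha^*(W))$.

## 4. Multi-instance DAM

This section restates the method of Zhu et al. (2023) in compact notation.

### 4.1 Stochastic Gradient Estimators

Let $\nabla f_1$ denote the transposed Jacobian. When $u$ stands in for $f_1(\mathbf w;\mathcal X_i)$, the contribution of a positive or negative bag to the gradient in $(\mathbf w,a,b)$ is
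$$\begin{aligned}
\Gamma_+(W,\alpha,u;\mathcal B)&=\Big(\big[2(f_2(u)-a)-\alpha\big]\nabla f_1(\mathbf w;\mathcal B)\nabla f_2(u),\ \ 2(a-f_2(u)),\ \ 0\Big),\\
\Gamma_-(W,\alpha,u;\mathcal B)&=\Big(\big[2(f_2(u)-b)+\alpha\big]\nabla f_1(\mathbf w;\mathcal B)\nabla f_2(u),\ \ 0,\ \ 2(b-f_2(u))\Big).
\end{aligned}$$
In this notation,
$$\nabla\Phi(W)=\sum_\pm\hat{\mathbb E}_{i\in\mathcal D_\pm}\Gamma_\pm\big(W,\alpha^*(W),f_1(\mathbf w;\mathcal X_i);\mathcal X_i\big).\tag{1}$$

Iteration $t$ draws uniform subsets $\mathcal S^t_\pm\subset\mathcal D_\pm$ of sizes $S_\pm$. It also draws uniform batches $\mathcal B_i^t\subset\mathcal X_i$ of size $B$, using the whole bag if it is smaller. All draws are independent. For the analysis, we draw $\mathcal B_i^t$ for every bag, whether or not it is used.

With $s_i^{t-1}$ the current pooling estimator of bag $i$, the estimators of $\nabla\Phi(W^t)$ and $m(\mathbf w^t)$ are
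$$G^t=\sum_\pm\hat{\mathbb E}_{i\in\mathcal S^t_\pm}\Gamma_\pm(W^t,\alpha^t,s_i^{t-1};\mathcal B_i^t),\qquad
H^t=c+\hat{\mathbb E}_{i\in\mathcal S_-^t}f_2(s_i^{t-1})-\hat{\mathbb E}_{i\in\mathcal S_+^t}f_2(s_i^{t-1}).$$

### 4.2 The Algorithm

**Algorithm 1 (MIDAM).** Choose $\gamma,\beta,\eta'\in(0,1]$ and $\eta>0$. Start from $W^1$, $\mathbf v^0$, $\alpha^1\in\Omega$ and $s_i^0\in\operatorname{dom}f_2$. For $t=1,\dots,T$, set
$$\begin{aligned}
s_i^t&=\begin{cases}(1-\gamma)s_i^{t-1}+\gamma f_1(\mathbf w^t;\mathcal B_i^t),& i\in\mathcal S_+^t\cup\mathcal S_-^t,\\ s_i^{t-1},&\text{otherwise},\end{cases}\\
\alpha^{t+1}&=\Pi_\Omega\big[(1-\eta')\alpha^t+\eta'H^t\big],\\
\mathbf v^t&=(1-\beta)\mathbf v^{t-1}+\beta G^t,\\
W^{t+1}&=W^t-\eta\mathbf v^t .
\end{aligned}$$

**Conventions.** Our $\gamma$ and $\beta$ are the $\gamma_0$ and $\beta_1$ of the proof in Zhu et al. (2023). Their pseudocode interchanges $\beta_1$ and $1-\beta_1$, and it also permits an Adam-style step. Appendix C covers each of these variants. Their appendix takes $s_i^0=0$, where $f_2$ is undefined, so we start inside the domain, for example at $1$ or $(0,1)$.

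## 5. Convergence Analysis

**Approach of Analysis.** The first three updates of Algorithm 1 have the same form. Each follows a target that is a Lipschitz function of $W^t$, so each target moves by $O(\eta\|\mathbf v^t\|)$ per step. The tracking lemma bounds all three errors by the desired accuracy plus a small multiple of $\mathcal M[\mathbf v^t]$. The descent inequality then absorbs this multiple.

**Definition 1.** A point $W$ is $\epsilon$-stationary if $\|\nabla\Phi(W)\|\le\epsilon$. As in Zhu et al. (2023), the algorithm finds such a point in $T$ iterations if $\mathcal M[\nabla\Phi(W^t)]\le\epsilon^2$. This says that a uniformly chosen iterate is $\epsilon$-stationary in mean square.

We use the same assumption as that paper.

**Assumption 1.** For smoothed-max pooling, $\phi(\cdot;\mathbf x)$ and its gradient are bounded and Lipschitz, uniformly in $\mathbf x$. For attention-based pooling, the same holds for $g$ and $\delta$.

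Under this assumption, all values $f_1(\mathbf w;\mathbf x)$ lie in a compact box $K\subset\operatorname{dom}f_2$. We choose $K$ to contain every $s_i^0$ as well.

A *constant* may depend only on the bounds in Assumption 1 and on $\tau,c,K,a^1,b^1,\alpha^1,\|\mathbf v^0\|$. In particular, it does not depend on $D_\pm$, $S_\pm$, $B$, $T$ or the step sizes. We write $X\lesssim Y$ if $X$ is at most a constant times $Y$. Put
$$p=\min\Big\{\frac{S_+}{D_+},\frac{S_-}{D_-}\Big\},\qquad S=\min\{S_+,S_-\}.$$

**Theorem 1.** *Under Assumption 1 there are constants $\rho_0>0$ and $C\ge1$ with the following property. If $\eta\le\rho_0\min\{\beta,\eta',p\gamma\}$, then for every $T$ and every bag $i$,*
$$\mathcal M[\nabla\Phi(W^t)]+\mathcal M[s_i^t-f_1(\mathbf w^t;\mathcal X_i)]\le C\Big(\frac1{\eta T}+\frac\gamma B+\frac{\beta+\eta'}S\Big).\tag{2}$$
*In particular, for $\epsilon\in(0,1]$, put $B_*=\min\{B,\,S/p,\,\epsilon^{-2}\}$ and take*
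$$\gamma=\frac{B_*\epsilon^2}{4C},\qquad\beta=\eta'=p\gamma,\qquad\eta=\rho_0\,p\gamma .$$
*Then Algorithm 1 finds an $\epsilon$-stationary point in*
$$T=\Big\lceil\frac{4C}{\eta\epsilon^2}\Big\rceil=O\Big(\max\Big\{\frac{D_+}{S_+},\frac{D_-}{S_-}\Big\}\frac{\epsilon^{-4}}{B_*}\Big)\tag{3}$$
*iterations, and $\mathcal M[s_i^t-f_1(\mathbf w^t;\mathcal X_i)]\le\epsilon^2$ for every $i$.*

**Remark 1 (the original statement).** For fixed $B$, we have $\gamma,\beta,\eta'=O(\epsilon^2)$ and $\eta=O(p\epsilon^2)$, and the conclusion is Theorem 1 of Zhu et al. (2023). Their time averages start at $t=0$, which changes the bounds by $O(1/T)=O(\epsilon^2)$.

They display $B$ in place of $B_*$. If the constant is to be independent of $B$, some cap on $B$ is necessary. Indeed, when each bag consists of many copies of one instance, the iterates do not depend on $B$, whereas $\epsilon^{-4}/(pB)\to0$ as $B\to\infty$.

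A cap is also implicit in their proof. It takes $T$ of order at least $1/(\eta\epsilon^2)$, with $\eta\lesssim\min\{\epsilon^2,p\gamma\}$ and $\gamma\le1$. It therefore gives the $1/B$ speed-up for $B\lesssim\min\{1/p,\epsilon^{-2}\}$. Bound (3) covers this range and extends it to $B\lesssim\min\{S/p,\epsilon^{-2}\}$.

**Remark 2 (finite bags).** The batch size $B$ enters (2) only through the variance of a batch mean. For bags of size at most $N>B$, the term $\gamma/B$ can thus be multiplied by the usual factor $(N-B)/(N-1)$, as in their appendix.

The proof of Theorem 1 occupies Appendices A and B.

## 6. Conclusions

The pooling estimators, the dual variable and the momentum of MIDAM obey the same tracking inequality, and each is biased only by those before it. Together with boundedness and the descent inequality, this proves the convergence theorem. The pooling operation enters only through the boundedness and Lipschitz continuity of $f_1$, $f_2$ and their derivatives.

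## References

- Ghadimi, S., Ruszczyński, A., and Wang, M. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM Journal on Optimization*, 2020.
- Guo, Z., Xu, Y., Yin, W., Jin, R., and Yang, T. A novel convergence analysis for algorithms of the Adam family and beyond. arXiv:2104.14840, 2021.
- Hu, Q., Zhong, Y., and Yang, T. Multi-block min-max bilevel optimization with applications in multi-task deep AUC maximization. arXiv:2206.00260, 2022.
- Huang, Y., Wu, Z., Ma, S., and Ling, Q. Single-timescale multi-sequence stochastic approximation without fixed point smoothness: Theories and applications. arXiv:2410.13743, 2024.
- Jiang, W., Yang, S., Wang, Y., Zhang, L., and Li, Z. Solving finite-sum coupled compositional optimization via multi-block-single-probe estimator. arXiv:2609.15723, 2026.
- Olshevsky, A. and Gharesifard, B. A small gain analysis of single timescale actor critic. arXiv:2203.02591, 2022.
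- Sebbouh, O., Gower, R. M., and Defazio, A. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. arXiv:2006.07867, 2020.
- Shen, H. and Chen, T. A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414, 2022.
- Wang, B. and Yang, T. Finite-sum coupled compositional stochastic optimization: Theory and applications. *ICML*, PMLR 162:23292–23317, 2022.
- Wang, M., Fang, E. X., and Liu, H. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 2017.
- Zhu, D., Wang, B., Chen, Z., Wang, Y., Sonka, M., Wu, X., and Yang, T. Provable multi-instance deep AUC maximization with stochastic pooling. *ICML*, PMLR 202:43205–43227, 2023. arXiv:2305.08040.

## A. Technical Lemmas

**Lemma 1 (Boundedness).** *Suppose Assumption 1 holds.*

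*(i) If $\eta\le\beta/8$, then $s_i^t\in K$, and $a^t,b^t,\alpha^t$ and the function $\alpha^*$ are bounded by a constant.*

*(ii) For any constant $R$, the maps $f_1(\cdot;\mathcal B)$, $f_2$, $m$, $\Gamma_\pm(\cdot;\mathcal B)$, $\Phi$ and $\nabla\Phi$ are bounded and Lipschitz on the convex region $\{|a|,|b|,|\alpha|\le R,\ u\in K\}$, with constants independent of $\mathcal B$.*

*Proof.* (i) Since $K$ is convex, $s_i^t\in K$. Hence $f_2(s_i^t)$ and $H^t$ are bounded, as is $m$. Since $\alpha^1\in\Omega$ and $\Pi_\Omega$ is 1-Lipschitz,
$$|\alpha^{t+1}-\alpha^1|\le(1-\eta')|\alpha^t-\alpha^1|+\eta'|H^t-\alpha^1|,\qquad|\alpha^*(W)-\alpha^1|\le|m(\mathbf w)-\alpha^1|.$$
This bounds $\alpha^t$ and $\alpha^*$.

The $a$-coordinate of the momentum satisfies $v_a^t=(1-\beta)v_a^{t-1}+2\beta(a^t-\bar h^t)$, where $\bar h^t=\hat{\mathbb E}_{i\in\mathcal S^t_+}f_2(s_i^{t-1})$. Put $\hat a^t=a^t-v_a^{t-1}/4$. For $0\le\lambda\le\frac14+\frac\beta8$,
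$$a^t-\lambda v_a^t=a^t+4\lambda(1-\beta)(\hat a^t-a^t)+2\lambda\beta(\bar h^t-a^t).$$
The two coefficients are nonnegative, and their sum is $4\lambda(1-\beta/2)\le1-\beta^2/4$. The right side is therefore a convex combination of $a^t,\hat a^t,\bar h^t$. The choices $\lambda=\eta$ and $\lambda=\eta+\frac14$ give $a^{t+1}$ and $\hat a^{t+1}$. By induction, $|a^t|$ and $|\hat a^t|$ are at most $\max\{|a^1|,|\hat a^1|,\max_K|f_2|\}$. The same argument applies to $b^t$.

(ii) Sums, products and averages of bounded Lipschitz maps are bounded and Lipschitz, and averaging does not increase the constants. The property also survives composition with $\exp$, with $\Pi_\Omega$, and with $f_2$ or $\nabla f_2$ on $K$. By their definitions and (1), all the listed maps arise from the functions in Assumption 1 and the coordinates $a,b,\alpha,u$ through a fixed number of these operations. ∎

**Lemma 2 (Tracking).** *Let $\Pi$ be the projection onto a nonempty closed convex set. Let $\theta,\pi\in(0,1]$ and $q=\pi\theta$. Let $x^t,y^t$ be square-integrable random vectors determined before iteration $t$, with $x^1,y^1$ deterministic. Suppose that, given the past, an event $A^t$ has probability $\pi$, and*
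$$x^{t+1}=\Pi\big[(1-\theta)x^t+\theta z^t\big]\ \text{ on }A^t,\qquad x^{t+1}=x^t\ \text{ otherwise}.$$
*Suppose also that, given the past and $A^t$, the input $z^t$ has mean $y^t+\xi^t$ and variance at most $V$. Then both $\mathcal M[x^t-\Pi y^t]$ and $\mathcal M[x^{t+1}-\Pi y^t]$ are at most*
$$\frac{2\|x^1-\Pi y^1\|^2}{qT}+2\theta V+\frac4{q^2}\mathcal M[y^{t+1}-y^t]+2\mathcal M[\xi^t].$$

*Proof.* Write $e^t=x^t-\Pi y^t$ and $\bar e^t=x^{t+1}-\Pi y^t$. Every point of the segment from $\Pi y^t$ to $y^t$ projects to $\Pi y^t$, so $\Pi y^t=\Pi[(1-\theta)\Pi y^t+\theta y^t]$. As $\Pi$ is 1-Lipschitz, on $A^t$ we have
$$\|\bar e^t\|\le\|(1-\theta)e^t+\theta(z^t-y^t)\|.$$
Given the past and $A^t$, the second moment of the right side is at most
$$\|(1-\theta)e^t+\theta\xi^t\|^2+\theta^2V\le(1-\theta)\|e^t\|^2+\theta\big(\|\xi^t\|^2+\theta V\big),$$
by convexity. Off $A^t$ we have $\bar e^t=e^t$. Hence
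$$\mathcal M[\bar e^t]\le(1-q)\mathcal M[e^t]+q\big(\mathcal M[\xi^t]+\theta V\big).\tag{4}$$

Next, $\|e^{t+1}\|\le\|\bar e^t\|+\|y^{t+1}-y^t\|$. Apply Young's inequality in the form $(1-\frac q2)(X+Y)^2\le X^2+\frac2qY^2$ and average over $t$:
$$\Big(1-\frac q2\Big)\mathcal M[e^t]\le\frac{\|e^1\|^2}T+\mathcal M[\bar e^t]+\frac2q\mathcal M[y^{t+1}-y^t].\tag{5}$$
Substituting (4) into (5) and dividing by $q/2$ gives the bound for $\mathcal M[e^t]$. By (4), the same bound holds for $\mathcal M[\bar e^t]$. ∎

## B. Proof of Theorem 1

Let $\rho=\eta/\min\{\beta,\eta',p\gamma\}$ and assume $\rho\le1/8$, so that Lemma 1 applies. No constant below depends on $\rho$. Put
$$\mathcal E=\frac1{\eta T}+\frac\gamma B+\frac{\beta+\eta'}S+\rho\,\mathcal M[\mathbf v^t].$$
This is finite because $G^t$ is bounded. We apply Lemma 2 to the following three sequences.

| $x^t$ | input $z^t$ | $y^t$ | $\Pi$ | $\theta$ | $\pi$ | $V$ |
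|---|---|---|---|---|---|---|
| $s_i^{t-1}$, for $i\in\mathcal D_\pm$ | $f_1(\mathbf w^t;\mathcal B_i^t)$ | $f_1(\mathbf w^t;\mathcal X_i)$ | identity | $\gamma$ | $S_\pm/D_\pm$ | $\lesssim1/B$ |
| $\alpha^t$ | $H^t$ | $m(\mathbf w^t)$ | $\Pi_\Omega$ | $\eta'$ | $1$ | $\lesssim1/S$ |
| $\mathbf v^{t-1}$ | $G^t$ | $\nabla\Phi(W^t)$ | identity | $\beta$ | $1$ | $\lesssim1/S$ |

For the last column, recall that a mean of $k$ bounded vectors has variance $\lesssim1/k$ if they are independent or are sampled uniformly without replacement. This gives the first row. For each class average in $G^t$ or $H^t$, condition also on all instance batches. The conditional variance is $\lesssim1/S_\pm$, and the conditional mean is an average of $D_\pm\ge S$ independent bounded vectors. The law of total variance gives the other two rows.

In every row, the initial error is bounded, $q\ge\eta/\rho\ge\eta$, and $\theta V\lesssim\mathcal E$. Lemma 1 also gives $\|y^{t+1}-y^t\|\lesssim\eta\|\mathbf v^t\|\le q\rho\|\mathbf v^t\|$. So in every row, Lemma 2 says
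$$\mathcal M[x^t-\Pi y^t]+\mathcal M[x^{t+1}-\Pi y^t]\lesssim\mathcal E+\mathcal M[\xi^t].\tag{6}$$
It remains to bound the three biases $\xi^t$.

**Step 1: pooling estimators.** The batch $\mathcal B_i^t$ is uniform and independent of the choice of bags, so $\xi^t=0$. By (6), for every $i$,
$$\mathcal M[s_i^{t-1}-f_1(\mathbf w^t;\mathcal X_i)]+\mathcal M[s_i^t-f_1(\mathbf w^t;\mathcal X_i)]\lesssim\mathcal E.\tag{7}$$
Let $d^t=\sum_\pm\hat{\mathbb E}_{i\in\mathcal D_\pm}\|s_i^{t-1}-f_1(\mathbf w^t;\mathcal X_i)\|$. Jensen's inequality gives $\mathcal M[d^t]\lesssim\mathcal E$.

**Step 2: dual variable.** Given the past, the mean of $H^t$ is $m(\mathbf w^t)$ with each $f_1(\mathbf w^t;\mathcal X_i)$ replaced by $s_i^{t-1}$. Since $f_2$ is Lipschitz on $K$, we have $|\xi^t|\lesssim d^t$. By (6),
$$\mathcal M[\alpha^t-\alpha^*(W^t)]\lesssim\mathcal E.$$

**Step 3: momentum.** The maps $\Gamma_\pm$ are affine in $\nabla f_1(\mathbf w;\mathcal B)$. Given the past, $G^t$ therefore has mean
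$$\sum_\pm\hat{\mathbb E}_{i\in\mathcal D_\pm}\Gamma_\pm(W^t,\alpha^t,s_i^{t-1};\mathcal X_i).$$
Compare this with (1). Since $\Gamma_\pm$ are Lipschitz, $\|\xi^t\|\lesssim d^t+|\alpha^t-\alpha^*(W^t)|$. By (6),
$$\mathcal M[\mathbf v^t-\nabla\Phi(W^t)]\lesssim\mathcal E.$$

**Step 4: descent.** Let $L$ be the Lipschitz constant of $\nabla\Phi$ from Lemma 1. Then
$$\begin{aligned}
\Phi(W^{t+1})-\Phi(W^t)&\le-\eta\langle\nabla\Phi(W^t),\mathbf v^t\rangle+\tfrac{L\eta^2}2\|\mathbf v^t\|^2\\
&=\tfrac\eta2\Big(\|\mathbf v^t-\nabla\Phi(W^t)\|^2-\|\nabla\Phi(W^t)\|^2-\|\mathbf v^t\|^2+L\eta\|\mathbf v^t\|^2\Big).
\end{aligned}$$
Take expectations and average over $t$. Since $\Phi(W^t)$ is bounded and $\eta\le\rho$, Step 3 gives
$$\mathcal M[\nabla\Phi(W^t)]+\mathcal M[\mathbf v^t]\lesssim\frac1{\eta T}+\mathcal M[\mathbf v^t-\nabla\Phi(W^t)]+\rho\,\mathcal M[\mathbf v^t]\lesssim\mathcal E.$$
Adding (7), we obtain a constant $C\ge1$ such that, for every $i$,
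$$\mathcal M[\nabla\Phi(W^t)]+\mathcal M[s_i^t-f_1(\mathbf w^t;\mathcal X_i)]+\mathcal M[\mathbf v^t]\le C\mathcal E.$$
Set $\rho_0=\min\{1/8,1/C\}$. For $\rho\le\rho_0$, the term $C\rho\,\mathcal M[\mathbf v^t]$ on the right is at most the term $\mathcal M[\mathbf v^t]$ on the left. Removing both proves (2).

Finally, the step sizes chosen in the theorem satisfy $\gamma,\beta,\eta'\le1$ and $\rho=\rho_0$. Each of $1/(\eta T)$, $\gamma/B$, $\beta/S$ and $\eta'/S$ is at most $\epsilon^2/(4C)$. The right side of (2) is thus at most $\epsilon^2$. ∎

## C. Two Variants of the Update

This appendix is not needed for Theorem 1. It treats two updates that appear in the pseudocode of Zhu et al. (2023) but not in their proof. The constants $\rho_0$ and $C$ may change.

**Adam-style steps.** Suppose $W^{t+1}=W^t-\eta\Lambda^t\mathbf v^t$, where $\Lambda^t$ is a random diagonal matrix with entries in a fixed interval $[\lambda_1,\lambda_2]\subset(0,\infty)$. Then Theorem 1 holds with constants that also depend on $\lambda_1,\lambda_2$.

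Indeed, Lemma 1 holds when $\eta\lambda_2\le\beta/8$, because its proof allows any coordinate step in $[0,\beta/8]$. Steps 1–3 use the update of $W$ only through $\|W^{t+1}-W^t\|\lesssim\eta\|\mathbf v^t\|$. In Step 4, following Guo et al. (2021), use
$$-2\langle\nabla\Phi,\Lambda^t\mathbf v\rangle\le\lambda_2\|\mathbf v-\nabla\Phi\|^2-\lambda_1\big(\|\nabla\Phi\|^2+\|\mathbf v\|^2\big),$$
which holds coordinate by coordinate.

Adam's entries are $1/(\sqrt\nu+\epsilon_0)$, where $\epsilon_0>0$ is fixed and $\nu$ is a weighted average of squares of the corresponding coordinate of $G^1,\dots,G^t$. They are at most $1/\epsilon_0$. Lemma 1 then bounds $G^t$, which gives $\lambda_1$.

**Small momentum.** Reading the pseudocode literally gives $\beta=1-\beta_1$ with $\beta_1=O(\epsilon^2)$. The complexity (3) holds in this case too. More precisely, let $0\le\beta_1\le1/2$, $\tilde\beta=\min\{\eta',p\gamma\}$ and $\rho=\eta/\tilde\beta\le\rho_0$. Then the left side of (2) is
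$$\lesssim\frac1{\eta T}+\frac\gamma B+\frac{\eta'}S+\beta_1^2.\tag{8}$$

To prove this, take $\rho_0\le1/16$, so that Lemma 1 applies. For the analysis only, define $\tilde{\mathbf v}^0=0$ and
$$\tilde{\mathbf v}^t=(1-\tilde\beta)\tilde{\mathbf v}^{t-1}+\tilde\beta G^t,\qquad
\tilde W^t=W^t-\eta\,\frac{1-\beta}{\beta}\,\mathbf v^{t-1}+\eta\,\frac{1-\tilde\beta}{\tilde\beta}\,\tilde{\mathbf v}^{t-1}.$$
We have $\frac{1-\beta}\beta(\mathbf v^t-\mathbf v^{t-1})=G^t-\mathbf v^t$, and likewise with tildes. Hence $\tilde W^{t+1}=\tilde W^t-\eta\tilde{\mathbf v}^t$.

Both momenta are bounded, so
$$\|\tilde W^t-W^t\|\lesssim\beta_1+\rho\|\tilde{\mathbf v}^{t-1}\|\lesssim1.$$
Thus $\tilde W^t$ stays in a region covered by Lemma 1(ii). Also $\mathcal M[\tilde W^t-W^t]\lesssim\tilde{\mathcal E}$, where $\tilde{\mathcal E}$ is the expression in (8) plus $\rho\,\mathcal M[\tilde{\mathbf v}^t]$.

Now run Steps 1–4 with $\tilde{\mathbf v},\tilde\beta,\tilde{\mathcal E}$ in place of $\mathbf v,\beta,\mathcal E$, and with every $y^t$ evaluated at $\tilde W^t$. The inputs $z^t$ and their variances are unchanged. Each bias gains a term $\lesssim\|\tilde W^t-W^t\|$, whose mean square is $\lesssim\tilde{\mathcal E}$. We obtain
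$$\mathcal M[\nabla\Phi(\tilde W^t)]+\mathcal M[s_i^t-f_1(\tilde{\mathbf w}^t;\mathcal X_i)]+\mathcal M[\tilde{\mathbf v}^t]\lesssim\tilde{\mathcal E}.$$
By Lipschitz continuity, $\tilde W^t$ may be replaced by $W^t$ in the first two terms. For a small enough constant $\rho_0$, the terms $\mathcal M[\tilde{\mathbf v}^t]$ can be removed as before, which proves (8). ∎
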